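\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{algpseudocode}
\usepackage{algorithm}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pf}{\noindent{\bf Proof\ \ }}
\newcommand{\done}{\hspace{10pt}\rule{6pt}{6pt}\medskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defini}{Definition}[section]

\begin{document}

\begin{frontmatter}

\title{Approximate strong Nash equilibria of perturbed two--player games: a complexity threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deciding whether a two--player game has a strong Nash equilibrium is $\mathcal{NP}$--hard, but Braggion, Gatti, Lucchetti and Sandholm showed that random perturbations of the payoffs make it easy. We determine how far this extends to players who ignore gains of at most $\eps$. Consider $m\times m$ games with payoffs in $[-1,1]$, independent uniform noise of size $\sigma\approx m^{-a}$, and tolerance $\eps\approx m^{-b}$, for fixed rational $a,b>0$. The complexity changes at $\eps\approx\sigma^2/m^{3/2}$. If $b<2a+3/2$, distinguishing perturbed games that have an $\eps$--strong Nash equilibrium from those that have none even at a polynomially larger tolerance is $\mathcal{NP}$--hard under randomized reductions. The hardness holds for typical perturbations, and it covers tolerances far smaller than the noise. If $b>2a+3/2$, the same problem can be solved, for any fixed ratio greater than one between the two tolerances, in smoothed polynomial time in the moment sense. The algorithm rests on a stability theorem valid for all bimatrix games: at an $\eps$--strong Nash equilibrium, the expected distance of the realized payoff pair from a suitable straight line is at most an absolute constant times $\eps$.
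\end{abstract}

\end{frontmatter}

\section{Introduction}

A strong Nash equilibrium~\cite{Aumann} is a strategy profile from which no group of players can deviate to the benefit of all its members. Deciding whether one exists is $\mathcal{NP}$--hard with two players~\cite{CS} and $\exists\mathbb{R}$--complete with three~\cite{BH}. The hard two--player instances are fragile. Dubey~\cite{Dubey} proved that generic games have only pure strong equilibria. Braggion, Gatti, Lucchetti and Sandholm~\cite{BGLS}, following Gatti, Rocco and Sandholm~\cite{GRS1}, gave a geometric explanation: the payoff pairs in the support of a two--player strong equilibrium are collinear. Random noise destroys collinearity, and they deduced that the problem is in Smoothed--$\mathcal{P}$. Finding an ordinary Nash equilibrium, in contrast, remains $\mathcal{PPAD}$--hard under randomized reductions after perturbation, both for inverse--polynomial noise~\cite{CDT} and for small constant noise~\cite{BBHR}.

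The argument of~\cite{BGLS} depends on players reacting to arbitrarily small gains. Suppose instead that a deviation takes place only if each deviator gains more than $\eps$. When the noise size $\sigma$ is small compared with $\eps$, the players hardly notice it, and one cannot expect it to help. When $\eps$ is much smaller than $\sigma$, the noise breaks an alignment by far more than the players tolerate, and one might expect the problem to be easy again. The complexity of approximate strong equilibria is listed as a topic for future work in~\cite{GRS1}. Their verification is treated in~\cite{GRS2}, and Liu, Farina and Ozdaglar~\cite{LFO} study the worst--case complexity of minimizing coalitional gains over correlated strategies. We know of no earlier smoothed bound for the existence problem with $0<\eps\ll\sigma$.

Our main result is that hardness persists far below the noise level. Let each player have $m$ actions, and let $\sigma$ and $\eps$ be inverse polynomials in $m$. If $\eps$ exceeds
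\[
\sigma^2/m^{3/2}
\]
by a polynomial factor, then the existence problem for the perturbed game is $\mathcal{NP}$--hard under randomized reductions, even with a polynomial gap between the tolerances in the positive and negative cases (Theorem~\ref{thm:hard}). For every fixed $k>0$ this includes $\eps\approx\sigma^k$, for a suitable inverse--polynomial $\sigma$. On these same perturbed games, the existence of an \emph{exact} strong equilibrium is easy to decide by~\cite{BGLS}. The exponents are optimal unless $\mathcal{NP}\subseteq\mathcal{BPP}$: if $\eps$ is smaller than $\sigma^2/m^{3/2}$ by a polynomial factor, we solve the problem, with any constant gap, in smoothed polynomial time (Theorem~\ref{thm:easy}).

The algorithm needs a quantitative form of the collinearity theorem. We prove that at an $\eps$--strong equilibrium of any bimatrix game the realized payoff pair has expected distance $O(\eps)$ from a straight line (Theorem~\ref{thm:line}). The constant depends neither on the number of actions, nor on the range of the payoffs, nor on the smallest probability used.

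The threshold has the following explanation. Among $m$ perturbed actions, many can match a prescribed payoff for one player up to an error of about $\sigma/m$. Matching prescribed payoffs for both players is possible only up to about $\sigma/\sqrt m$. The geometry forces the actions of one player to match in one coordinate, and those of the other player in both. So the players can spread probabilities of about $\eps m/\sigma$ and $\eps\sqrt m/\sigma$ over many actions. If the product of these probabilities is much smaller than $\eps$, the two spread--out parts do not interact, and linear programming finds them. If it is much larger, their interaction can encode a graph coloring.

Our reduction borrows from~\cite{CS} the use of actions that become profitable when the opponent neglects a variable. Replicating actions, and placing extra noise in the unperturbed game, are devices used in~\cite{BBHR}. There the noise is averaged out by strategies that are spread over many copies. This is ruled out here when $\eps\ll\sigma$, because Theorem~\ref{thm:line} constrains individual outcomes and not only their averages. We use the copies to select extreme values of the noise, and the equilibria we construct are almost pure.

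\section{Preliminaries}

A bimatrix game is a pair $U=(A,B)$, where $A$ gives the payoffs of the row player and $B$ those of the column player. A pair of actions $(i,j)$ is a \emph{cell}. For vectors $x,y$ we write $A(x,y)=\sum_{i,j}x_iy_jA(i,j)$, and similarly $B(x,y)$ and $U(x,y)\in\mathbb{R}^2$. An action is identified with its unit vector. We write $x(I)=\sum_{i\in I}x_i$, $|x|=\sum_ix_i$, and $I^c$ for the complement of $I$.

\begin{defini}
A mixed profile $(x,y)$ is an {\rm $\eps$--strong Nash equilibrium ($\eps$--SNE)} if
\begin{itemize}
\item $A(i,y)\le A(x,y)+\eps$ for every row $i$, and $B(x,j)\le B(x,y)+\eps$ for every column $j$;
\item no mixed profile $(x',y')$ satisfies both $A(x',y')>A(x,y)+\eps$ and $B(x',y')>B(x,y)+\eps$.
\end{itemize}
\end{defini}

For $\eps=0$ this is a strong Nash equilibrium. In Sections~\ref{sec:easy} and~\ref{sec:hard} we fix rational numbers $a,b>0$ and put
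\[
\sigma=2^{-\lceil a\log_2m\rceil}=\Theta(m^{-a}),\qquad \eps=2^{-\lceil b\log_2m\rceil}=\Theta(m^{-b}).
\]
An adversary chooses an $m\times m$ \emph{base game} with payoffs in $[-1,1]$. The \emph{perturbed game} is obtained by adding to each of the $2m^2$ payoffs an independent uniform variable on $[-\sigma,\sigma]$. An algorithm knows $a,b,m$ and reads binary digits of the perturbed payoffs on demand. Asymptotic notation refers to $m\to\infty$, with constants depending only on $a$ and $b$.

\begin{defini}
For $K>1$, the {\rm $K$--gap problem} is to answer yes if the perturbed game has an $\eps$--SNE, and no if it has no $K\eps$--SNE. In the remaining case both answers are correct.
\end{defini}

\begin{defini}\label{def:smooth}
An algorithm runs in {\rm smoothed polynomial time} if it is correct on every perturbed game and, for some constant $c>0$, its running time $\mathcal{T}$ satisfies $\E[\mathcal{T}^c]\le m^{O(1)}$ uniformly over all base games.
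\end{defini}

This is the moment condition of~\cite{BV,BM}. It is weaker than polynomial expected time, and our lower bound excludes both.

We use two published results. First, deciding whether a graph is 3--colorable is $\mathcal{NP}$--complete~\cite{GJS}. Second, every hyperplane section of a unit cube has volume at most $\sqrt2$~\cite{Ball}. Equivalently, if the $Z_j$ are independent and uniform on intervals of length $2\sigma$, then $\sum_jy_jZ_j$ has density at most $1/(\sqrt2\,\sigma\|y\|_2)$.

\section{The geometry of approximate strong Nash equilibria}

In this section the game and the tolerance are arbitrary.

\begin{thm}\label{thm:line}
Let $\eps\ge0$, and let $(x,y)$ be an $\eps$--SNE of a bimatrix game, with payoffs $U(x,y)=(v_1,v_2)$. Then there is $\lambda\in[0,1]$ such that
\[
\sum_{i,j}x_iy_j\,\bigl|\lambda(A(i,j)-v_1)+(1-\lambda)(B(i,j)-v_2)\bigr|\le1280\,\eps .
\]
\end{thm}

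\pf Subtracting constants, assume $v_1=v_2=0$. Put $D=A-B$ and $W_\lambda=\lambda A+(1-\lambda)B=B+\lambda D$. As in the exact case~\cite{BGLS}, we first find lines for single rows and columns, and then compare them. A random variable $Z\le\eps$ satisfies
\begin{equation}\label{eq:abs}
\E|Z|=2\,\E\max\{Z,0\}-\E Z\le2\eps-\E Z .
\end{equation}
In particular, $\sum_ix_i|A(i,y)|\le2\eps$.

Step 1. We find a line for certain mixtures of rows. Define the linear function
\[
e(\xi)=\sum_i\xi_i\bigl(2\eps+|A(i,y)|\bigr),
\]
so that $e(x)\le4\eps$. We claim that, for every $\xi\ge0$ with $B(\xi,y)\ge0$, some $\lambda\in[0,1]$ satisfies
\begin{equation}\label{eq:row}
\sum_jy_j|W_\lambda(\xi,j)|\le e(\xi).
\end{equation}
By homogeneity assume $|\xi|=1$. The convex hull of the points $U(\xi,j)$ is disjoint from $(\eps,\infty)^2$. A separating line gives $\lambda\in[0,1]$ with $W_\lambda(\xi,j)\le\eps$ for all $j$. Since $W_\lambda(\xi,y)\ge-|A(\xi,y)|$, the claim follows from~(\ref{eq:abs}).

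Step 2. We replace the rows by mixtures to which Step~1 applies. Let $P=\{i:B(i,y)\ge0\}$, and let $x^+$ agree with $x$ on $P$ and vanish elsewhere. Let $\mathbf{e}_i$ be the $i$--th unit vector, and set $\xi^i=x_i\mathbf{e}_i+c_ix^+$. Here $c_i=-x_iB(i,y)/B(x^+,y)$ if $i\notin P$ and $x_i>0$, and $c_i=0$ otherwise. Because $B(x,y)=0$, these numbers are well defined and nonnegative, and their sum is $0$ or $1$. Thus $B(\xi^i,y)\ge0$ and $\sum_i\xi^i\le2x$. Since $x^+=\sum_{i\in P}\xi^i$, the triangle inequality gives, for every vector $\phi$,
\begin{equation}\label{eq:norms}
\tfrac12\sum_ix_i|\phi_i|\le\sum_i|\langle\xi^i,\phi\rangle|\le2\sum_ix_i|\phi_i| .
\end{equation}
Exchanging the players, we obtain mixtures of columns $\zeta^j$ with the corresponding properties. Let $\mu_j\in[0,1]$ be the multiplier that the column version of Step~1 provides for $\zeta^j$. Summing the column version of~(\ref{eq:row}) over $j$ and using~(\ref{eq:norms}), we get $\sum_{i,j}|W_{\mu_j}(\xi^i,\zeta^j)|\le16\eps$. Hence the numbers
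\[
\rho_i=2e(\xi^i)+\sum_j|W_{\mu_j}(\xi^i,\zeta^j)|
\]
have sum at most $32\eps$. Define vectors $z^i$ by $z^i_j=D(\xi^i,\zeta^j)$, and put $N_\lambda(z)=\sum_j|\lambda-\mu_j|\,|z_j|$. Given $\theta\ge0$, apply~(\ref{eq:row}) to $\sum_i\theta_i\xi^i$. The column version of~(\ref{eq:norms}) and the identity $(\lambda-\mu_j)D=W_\lambda-W_{\mu_j}$ give
\begin{equation}\label{eq:mix}
\min_{\lambda\in[0,1]}N_\lambda\Bigl(\sum_i\theta_iz^i\Bigr)\le\sum_i\theta_i\rho_i .
\end{equation}

Step 3. We compare two rows. For each $i$ with $z^i\ne0$, choose $\lambda_i\in[0,1]$ with $N_{\lambda_i}(z^i)\le\rho_i$, and put $R_i=\rho_i/\|z^i\|_1$. We claim that
\[
\Delta:=|\lambda_i-\lambda_k|\le8(R_i+R_k).
\]
Suppose $\Delta>0$, and let $u=z^i/\|z^i\|_1$ and $u'=z^k/\|z^k\|_1$. By~(\ref{eq:mix}), $N_\lambda(u+u')\le R_i+R_k$ for some $\lambda$. By symmetry assume $|\lambda-\lambda_i|\ge\Delta/2$. Let $J=\{j:|\mu_j-\lambda_i|\le\Delta/4\}$. For $j\in J$, the number $\mu_j$ is at distance at least $\Delta/4$ from both $\lambda$ and $\lambda_k$. Therefore
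\[
1=\|u\|_1\le\sum_{j\notin J}|u_j|+\sum_{j\in J}|u_j+u'_j|+\sum_{j\in J}|u'_j|\le\frac4\Delta\bigl(R_i+(R_i+R_k)+R_k\bigr),
\]
as claimed.

Step 4. The intervals $[\lambda_i-8R_i,\lambda_i+8R_i]$ and $[0,1]$ intersect pairwise, so they have a common point $\lambda$. Then $N_\lambda(z^i)\le9\rho_i$ for every $i$, including those with $z^i=0$. It follows that $\sum_{i,j}|W_\lambda(\xi^i,\zeta^j)|\le10\sum_i\rho_i\le320\eps$. Applying~(\ref{eq:norms}) once to the rows and once to the columns completes the proof.\done

For $\eps=0$ we recover the collinearity theorem of~\cite{BGLS} for strong equilibria. The linear dependence on $\eps$ is optimal. Indeed, take a $2\times2$ game whose payoff pairs are the corners of $[0,\eps]^2$. The uniform profile is an $\eps$--SNE, and the sum in the theorem is at least $\eps/4$ for every $\lambda$.

\section{Smoothed polynomial time below the threshold}\label{sec:easy}

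Throughout this section $b>2a+3/2$ and $m$ is sufficiently large. Put $\delta=\min\{1/2,(b-2a-3/2)/3\}$, so that
\begin{equation}\label{eq:small}
\eps=O(\sigma^2m^{-3/2-3\delta}).
\end{equation}
Let $g$ be the largest power of two not exceeding $\eps/m$. A \emph{grid vector} is one whose entries are multiples of $g$ in $[-2,2]$. We round the perturbed payoffs down to multiples of $g$, which changes the gain from any deviation by at most $g$. In this section $U$ denotes the rounded game, and $\eps_1=\eps+g$.

\subsection{Equilibria of regular games}

A \emph{grid line} is a function $W=\lambda A+(1-\lambda)B-c$ on the cells, where $(\lambda,c)$ is a grid vector and $0\le\lambda\le1$. Let $\tau=\sigma m^{-1/2-\delta}$, and let $\kappa$ be a positive integer constant, chosen below. We call the game \emph{$k$--regular} if the following conditions hold, and also hold with the players exchanged.
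\begin{description}
\item[Condition 1.] No grid line satisfies $|W|\le\sigma m^{-\delta}$ on all the cells of a $k\times k$ sub--bimatrix.
\item[Condition 2.] For every grid line, each row has fewer than $k^2$ cells with $|W|\le k^2\sigma m^{-1-\delta}$.
\item[Condition 3.] For every grid strategy $y$ using at most $k^2$ columns and every grid vector $v\in\mathbb{R}^2$, fewer than $\kappa k^2$ rows satisfy $\|U(i,y)-v\|_\infty\le\tau$.
\end{description}
They can be checked by enumeration in time $m^{O(k^2)}$.

\begin{lemma}\label{lem:regular}
There are constants $\kappa,k_0$ such that, for $k_0\le k<\sqrt m$ and every base game, $k$--regularity fails with probability at most $m^{-\delta k^2/2}$.
\end{lemma}

\pf All the thresholds exceed $g$, so it suffices to double them and consider the unrounded payoffs. There are $m^{O(1)}$ grid lines. For a fixed line, the events $|W(i,j)|\le\theta$ are independent and have probability $O(\theta/\sigma)$, because one of $\lambda,1-\lambda$ is at least $1/2$. So Condition~1 fails with probability at most $m^{2k+O(1)}\,O(m^{-\delta})^{k^2}$. Using $\binom m\ell\le(3m/\ell)^\ell$, Condition~2 fails with probability at most $m^{O(1)}\,O(m^{-\delta})^{k^2}$.

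In Condition~3 there are $m^{O(k^2)}$ pairs $(y,v)$, and $\|y\|_2\ge1/k$. By the density bound of Section~2, applied to the two independent coordinates, each row satisfies the inequality with probability $O(k^2m^{-1-2\delta})$. The rows are independent, so the failure probability is at most $m^{O(k^2)}\,O(m^{-2\delta})^{\kappa k^2}$, with implied constants independent of $\kappa$. Choosing $\kappa$ and $k_0$ large proves the lemma.\done

\begin{lemma}\label{lem:tails}
Let $k^2<m$, and let $(x,y)$ be an $\eps_1$--SNE of a $k$--regular game. There are sets $I$ of rows and $J$ of columns, each of size at most $\kappa k^2$, such that $x(I^c)$ and $y(J^c)$ are $O(m^{-\delta})$, and
\[
x(I^c)\,y(J^c)=O(\eps m^{-\delta}).
\]
The implied constants do not depend on $k$.
\end{lemma}

\pf Let $v=U(x,y)$. Rounding the line of Theorem~\ref{thm:line} gives a grid line with $c=\lambda v_1+(1-\lambda)v_2+O(g)$ and
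\begin{equation}\label{eq:W}
\sum_{i,j}x_iy_j|W(i,j)|=O(\eps).
\end{equation}
Put $\eta=\eps m^{1+\delta}/\sigma$. By~(\ref{eq:small}), $\eta=O(\tau m^{-\delta})$.

Step 1. We show that some action has probability at least $1/(2k^2)$. Draw $k$ rows from $x$ and $k$ columns from $y$, independently. By~(\ref{eq:W}) and Markov's inequality, all $k^2$ resulting cells satisfy $|W|\le\sigma m^{-\delta}$ with probability $1-O(\eta)$. In that event Condition~1 forces a repeated row or column. The probability of a repetition is at most $k^2$ times the largest entry of $x$ or $y$, which proves the claim.

Step 2. We show that both strategies are concentrated. Say $x_i\ge1/(2k^2)$. Then $\sum_jy_j|W(i,j)|=O(k^2\eps)$. By Condition~2 and Markov's inequality, $y$ has mass $O(\eta)$ outside a set of fewer than $k^2$ columns. So some column also has probability at least $1/(2k^2)$, and the same argument shows that $x$ has mass $O(\eta)$ outside fewer than $k^2$ rows.

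Step 3. We improve the bound for one player. The conclusion of Step~2 is symmetric, so we may assume $\lambda\le1/2$. Let $J$ be the set of columns from Step~2. By~(\ref{eq:abs}), $\sum_ix_i|A(i,y)-v_1|\le2\eps_1$. By~(\ref{eq:W}), $\sum_ix_i|W(i,y)|=O(\eps)$. Since $1-\lambda\ge1/2$, these give
\[
\sum_ix_i\|U(i,y)-v\|_\infty=O(\eps).
\]
Let $I=\{i:\|U(i,y)-v\|_\infty\le\tau/2\}$, so that $x(I^c)=O(\eps/\tau)=O(\eta)$. There is a grid strategy supported in $J$ at $\ell_1$--distance $O(\eta+mg)=o(\tau)$ from $y$, and a grid vector within $g$ of $v$. Condition~3 therefore gives $|I|<\kappa k^2$. Finally, by~(\ref{eq:small}),
\[
x(I^c)\,y(J^c)=O(\eps\eta/\tau)=O(\eps^2m^{3/2+2\delta}/\sigma^2)=O(\eps m^{-\delta}).
\]
This proves the lemma.\done

\subsection{The algorithm}

Put $\nu=\eps/\lceil m^{\delta/2}\rceil$. A \emph{$k$--guess} is a triple of grid vectors $(x^0,y^0,v)$ such that:
\begin{itemize}
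\item $x^0,y^0\ge0$ have at most $\kappa k^2$ nonzero entries each, $|x^0|,|y^0|\le1$, and $(1-|x^0|)(1-|y^0|)\le\nu$;
\item no pair of grid strategies, each using at most two actions, has payoffs exceeding $v\in\mathbb{R}^2$ by more than $\eps_1+g$ in both coordinates.
\end{itemize}
With a guess we associate the following system in mixed strategies $x\ge x^0$ and $y\ge y^0$:
\begin{equation}\label{eq:LP}
\begin{gathered}
A(i,y)\le v_1+\eps_1+g\quad\forall i,\qquad B(x,j)\le v_2+\eps_1+g\quad\forall j,\\
U(x,y)-U(x-x^0,y-y^0)\ge v-(2\nu,2\nu).
\end{gathered}
\end{equation}
The bilinear terms cancel, so this is a linear program.

\begin{algorithm}[h]
\caption{Approximate--SNE}\label{alg}
\begin{algorithmic}[1]
\State round the payoffs down to multiples of $g$
\State find the least $k\ge k_0$ such that $k^2\ge m$ or the game is $k$--regular
\ForAll{$k$--guesses $(x^0,y^0,v)$}
\If{(\ref{eq:LP}) has a solution $(x,y)$}
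\State \textbf{return} $(x,y)$
\EndIf
\EndFor
\State \textbf{return} ``there is no $\eps$--SNE''
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:easy}
Let $b>2a+3/2$, and fix $K>1$. In smoothed polynomial time one can either find a $K\eps$--SNE of the perturbed game or correctly report that it has no $\eps$--SNE. In particular, the $K$--gap problem can be solved in smoothed polynomial time.
\end{thm}

\pf We use Algorithm~\ref{alg}. The finitely many small values of $m$ are handled by exhaustive search on a sufficiently fine grid. For every guess and all strategies $x\ge x^0$, $y\ge y^0$, we have $\|U(x-x^0,y-y^0)\|_\infty\le2\nu$.

Step 1. Suppose the algorithm returns $(x,y)$. Then $U(x,y)\ge v-(4\nu,4\nu)$, so unilateral gains are at most $\eps+O(g+\nu)$. For joint deviations we use the small--support observation of~\cite{GRS2}. Every point of a convex polygon is coordinatewise at most some point of an edge or vertex. Applying this to one player and then to the other, any profile can be replaced, without lowering either payoff, by one in which each player uses at most two actions. Rounding that profile to the grid costs $O(g)$. By the definition of a guess, no joint deviation gives both players a gain above $\eps+O(g+\nu)=(1+o(1))\eps$. Undoing the rounding of the payoffs, $(x,y)$ is a $K\eps$--SNE.

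Step 2. Suppose the perturbed game has an $\eps$--SNE $(x,y)$. It is an $\eps_1$--SNE of $U$. Take $I,J$ from Lemma~\ref{lem:tails}, or take all the actions if $k^2\ge m$. Obtain $x^0,y^0,v$ by rounding down the restriction of $x$ to $I$, the restriction of $y$ to $J$, and $U(x,y)$. The rounding removes mass at most $mg\le\eps$ from each strategy, so $(1-|x^0|)(1-|y^0|)=O(\eps m^{-\delta})\le\nu$. This triple is a $k$--guess, and $(x,y)$ solves~(\ref{eq:LP}). Hence the algorithm returns a profile.

Step 3. Let $k^*$ be the value found in line~2. Then $\mathcal{T}\le m^{C(k^*)^2}$ for a constant $C$, and Lemma~\ref{lem:regular} gives $\Pr[k^*>k]\le m^{-\delta k^2/2}$ for all $k\ge k_0$. With $c=\delta/(16C)$,
\[
\E[\mathcal{T}^c]\le m^{cCk_0^2}+\sum_{k\ge k_0}m^{cC(k+1)^2-\delta k^2/2}\le m^{O(1)},
\]
as required.\done

\section{Hardness above the threshold}\label{sec:hard}

\begin{thm}\label{thm:hard}
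Let $a>0$ and $0<b<2a+3/2$. There is $\gamma>0$ for which the following holds, unless $\mathcal{NP}\subseteq\mathcal{BPP}$. No randomized polynomial--time algorithm solves the $m^\gamma$--gap problem, for every base game, with probability at least $2/3$ over the perturbation and its own coins. In particular, this problem cannot be solved in smoothed polynomial time.
\end{thm}

We reduce from 3--colorability. Until Section~\ref{sec:finish} we assume $2a<b<2a+3/2$. Throughout, $m$ is sufficiently large.

\subsection{The construction}

Let $w=2\sigma$ and $r=2^{\lceil\gamma\log_2m\rceil}$. Let $p$ be the largest power of two with $r^8w^2p^3\le\eps$, and put
\[
s=wp,\qquad t=wp^2,\qquad\text{so that}\qquad r^8st\le\eps<8r^8st .
\]
The numbers $s$ and $t$ are the payoff scales that matter to the row and the column player, respectively. We have $p=\Theta(m^{-(b-2a+8\gamma)/3})$. Since $a>0$ and $0<b-2a<3/2$, we can fix a rational $\gamma>0$ so small that
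\begin{equation}\label{eq:par}
r^{10}w=o(1),\qquad r^{10}p=o(1),\qquad r^7/p^2=o(m).
\end{equation}
The last condition is where the exponent $3/2$ enters.

Let $G$ be a graph with $n\le r$ vertices. Both players have the following $m$ actions.
\begin{itemize}
\item A set $H$ of $r^6/p^2$ \emph{heavy} actions. We fix a circulant set of \emph{good} cells in $H\times H$, with $d=1/(r^5p)$ in each row and column. There are $r/p^3$ good cells.
\item A set $L$ of \emph{light} actions, with a group of $r/p^2$ actions for each pair consisting of a vertex and one of three colors. We write $L_z$ for the light actions with vertex $z$. A cell of $L\times L$ is a \emph{conflict} if its two actions give different colors to the same vertex, or the same color to adjacent vertices.
\item A set $T$ of \emph{threats}, with a group of $r/p^2$ actions for each vertex.
\item Two sets $O_1,O_2$ of \emph{outside options}, each of size at least $r/p^2$, which take up the remaining actions.
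\end{itemize}
Write $M=H\cup L$. The \emph{nominal payoffs} are given below. The symbol $\bullet$ stands for $(-\frac12,-\frac12)$. The penalty $\pi$ is $r^{-5}$ if the two actions have the same vertex, and $0$ otherwise. The entry for $H\times H$ applies to good cells and the entry for $L\times L$ to cells that are not conflicts. The other cells of these two blocks have payoffs $\bullet$.
\[
\small
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c|c|c|}
 & H & L & T & O_1 & O_2\\ \hline
H & (0,0) & (-rs,-rt) & (-\frac12,2t) & \bullet & \bullet\\ \hline
L & (-rs,-rs) & (-rs,-rs) & (-\frac12,2t-\pi) & \bullet & \bullet\\ \hline
T & (2s,-\frac12) & (2s-\pi,-\frac12) & (-\frac14,-\frac14) & (\frac18,-\frac12) & (-\frac14,-\frac12)\\ \hline
O_1 & \bullet & \bullet & (-\frac12,-\frac14) & (2w,-3t) & \bullet\\ \hline
O_2 & \bullet & \bullet & (-\frac12,\frac18) & \bullet & (-3s,2w)\\ \hline
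\end{array}
\]
The base game is obtained by subtracting $\sigma$ from every nominal payoff. So the perturbed payoff $U(i,j)$ is the nominal one minus $w\,(\alpha_{ij},\beta_{ij})$, where all the $\alpha_{ij},\beta_{ij}$ are independent and uniform on $[0,1]$.

The outside options will force an equilibrium to concentrate on one good cell with exceptionally small $\alpha$ and $\beta$. The threats will force both players to put a little probability on every vertex. Conflicts will then make both players prefer to play the good cell alone.

Call a good cell a \emph{top cell} if $\alpha\le rp$ and $\beta\le rp^2$.

\begin{lemma}\label{lem:typical}
With probability $1-o(1)$, all of the following hold.
\begin{enumerate}
\item[(a)] Every other good cell in the row or column of a top cell has $\alpha>rp$ and $\beta>rp$.
\item[(b)] Some good cell has $\alpha\le p$ and $\beta\le p^2$. No good cell has $p<\alpha\le(1+r^{-2})p$ and $\beta\le p^2$.
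\item[(c)] In each heavy column, each group of light or threat rows has a cell with $\alpha,\beta\le p$. In each heavy row, each group of light or threat columns has a cell with $\beta\le p^2$.
\item[(d)] Some cell of $O_1\times O_1$ has $\beta\le p^2$, and some cell of $O_2\times O_2$ has $\alpha\le p$.
\end{enumerate}
\end{lemma}

\pf The expected number of top cells is $r^3$. By independence, (a) fails with probability at most $r^3\cdot2d\cdot2rp=4/r$. The second part of (b) fails with probability at most $(r/p^3)\cdot r^{-2}p^3=1/r$. Each of the remaining $O(m^2)$ existence statements fails with probability at most $\exp(-r)$, and $r\ge m^\gamma$.\done

In the next two subsections we fix a perturbation with properties (a)--(d). By (a) and the table, a top cell $(i_0,j_0)$ satisfies
\begin{equation}\label{eq:cross}
\begin{aligned}
U(i,j_0)&\le(-rs,-rs)&&\text{for all } i\in M\setminus\{i_0\},\\
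U(i_0,j)&\le(-rs,-rt)&&\text{for all } j\in M\setminus\{j_0\}.
\end{aligned}
\end{equation}
Also, no two top cells share a row or a column, and all payoffs on $M\times M$ are nonpositive.

\subsection{Profiles with high payoffs}

Both directions of the reduction use the following lemma. We denote by $\chi$ the probability of a conflict under $(x,y)$.

\begin{lemma}\label{lem:top}
Let $(x,y)$ be a profile with $U(x,y)\ge(-5s,-5t)$. Assume also that $x(O_1\cup O_2)\le1/2$ or $U(x,y)\ge(-2s,-2t)$. Then
\begin{equation}\label{eq:upper}
A(x,y)\le-\tfrac13y(M^c)+O(st),\qquad B(x,y)\le-\tfrac13x(M^c)+O(st).
\end{equation}
Moreover, there is a top cell $\omega=(i_0,j_0)$ such that both coordinates of $U(\omega)-U(x,y)$ are at least
\begin{equation}\label{eq:gain}
s(1-x_{i_0})+t(1-y_{j_0})+\chi/4-O(st).
\end{equation}
\end{lemma}

\pf We twice use an elementary fact. Suppose that some blocks of cells, with pairwise disjoint sets of rows and pairwise disjoint sets of columns, have total probability $1-\theta$. Then one of them has probability at least $1-2\theta$. Indeed, the columns of some block have probability at least $1-\theta$, so the other blocks together have probability at most $\theta$.

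Step 1. We show that $x(M)$ and $y(M)$ are $1-O(w)$. On the blocks $M\times M$, $O_1\times O_1$ and $O_2\times O_2$ we have $A+B\le2w$, and elsewhere $A+B\le-1/4$. Since $A(x,y)+B(x,y)\ge-10w$, these blocks have total probability $1-O(w)$. So one of them has probability $1-O(w)$.

Suppose it is $O_1\times O_1$. Every column $j\notin O_1$ then has $B(x,j)\le-1/4+O(w)$, and every column $j\in O_1$ has $B(x,j)\le-3t$. Hence $B(x,y)\le-3t$, which together with $x(O_1)>1/2$ contradicts the assumption. In the same way, the block $O_2\times O_2$ would give $A(x,y)\le-3s$ and $x(O_2)>1/2$.

Step 2. We prove~(\ref{eq:upper}). By Step~1, $B(i,y)\le-1/3$ for $i\notin M$. Also $B(i,y)\le2t$ for $i\in M$. Thus $-5t\le2t-x(M^c)/3$. This and the corresponding argument for the columns give
\[
x(M^c)\le21t,\qquad y(M^c)\le21s .
\]
The block $M\times M^c$ contributes at most $-y(M^c)/3$ to $A(x,y)$. The block $M^c\times M$ contributes at most $2s\cdot21t$. The block $M^c\times M^c$ has probability $O(st)$, and $M\times M$ contributes at most $0$. This proves the bound for $A$, and the bound for $B$ is symmetric.

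Step 3. We find $\omega$. By the estimates of Step~2, the block $M\times M$ contributes at least $-6s$ to $A(x,y)$ and at least $-6t$ to $B(x,y)$. Every cell of this block other than a top cell has $A\le-rs$ or $B\le-rt$. Such cells therefore have total probability at most $12/r$. So the top cells have total probability $1-o(1)$, and one of them, $\omega=(i_0,j_0)$, has probability $1-o(1)$. It follows that $U(\omega)\ge(-7s,-7t)$, and that $\eta_1=1-x_{i_0}$ and $\eta_2=1-y_{j_0}$ are $o(1)$.

Step 4. We bound both coordinates of $U(\omega)-U(i,j)$ from below, for each cell $(i,j)\ne\omega$.
\begin{itemize}
\item In column $j_0$, the bound is $4s$ for $i\in M$, by~(\ref{eq:cross}). It is $-9s$ for $i\notin M$, and these rows have probability at most $21t$.
\item In row $i_0$, the bound is $4t$ for $j\in M$, by~(\ref{eq:cross}). It is $-9t$ for $j\notin M$, and these columns have probability at most $21s$.
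\item On $T\times O_1$ and $O_2\times T$, which have probability $O(st)$, the bound is $-1$.
\item On conflicts the bound is $1/4$. On all remaining cells, which have probability at most $\eta_1\eta_2$, it is $-9s$.
\end{itemize}
Taking expectations gives the lower bound
\[
4s\eta_1(1-\eta_2)+4t\eta_2(1-\eta_1)+\chi/4-9s\eta_1\eta_2-O(st).
\]
Since $\eta_1,\eta_2=o(1)$, this implies~(\ref{eq:gain}).\done

\subsection{Equilibria and colorings}

\begin{prop}\label{prop:yes}
If $G$ is 3--colorable, the perturbed game has an $\eps$--SNE.
\end{prop}

\pf Step 1. We define the profile. Among the good cells with $\alpha\le p$, let $\omega=(i_0,j_0)$ minimize $\beta$. By (b), it has $\beta\le p^2$. So it is a top cell, and $U(\omega)\ge(-s,-t)$.

Fix a proper coloring. For each vertex, consider the light group of that vertex and its color. By (c), choose from this group a row with $\alpha,\beta\le p$ in column $j_0$, and a column with $\beta\le p^2$ in row $i_0$. Let $x$ give probability $4r^5t$ to each chosen row and the rest to $i_0$. Let $y$ give probability $4r^5s$ to each chosen column and the rest to $j_0$. The total light probabilities are $\eta_1\le4r^6t$ and $\eta_2\le4r^6s$.

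A chosen row gives both players at least $-(r+1)s$ against $j_0$. A chosen column has $B\ge-(r+1)t$ against $i_0$. There are no conflicts in the support, so all payoffs in the support lie in $[-2w,0]$. Using~(\ref{eq:par}), we obtain
\begin{equation}\label{eq:loss}
\begin{aligned}
A(\omega)-A(x,y)&\le(r+1)s\eta_1+2w\eta_2=o(s/r^2),\\
B(\omega)-B(x,y)&\le(r+1)(s\eta_1+t\eta_2)+2w\eta_1\eta_2=O(r^7st).
\end{aligned}
\end{equation}
In particular, $U(x,y)\ge(-2s,-2t)$.

Step 2. We check unilateral deviations. Against $y$, a row in $M\setminus\{i_0\}$ earns at most $-(1-\eta_2)rs$, by~(\ref{eq:cross}). A threat earns at most $2s-r^{-5}\cdot4r^5s=-2s$, and an outside option earns at most $-1/2$. None of these improves on $A(x,y)$. Switching to $i_0$ moves only probability $\eta_1$, and gains at most
\[
\eta_1\bigl((r+1)s+2w\eta_2\bigr)=O(r^7st)\le\eps .
\]
Likewise, every column other than $j_0$ earns at most $-2t$ against $x$, and switching to $j_0$ gains at most $\eta_2((r+1)t+2w\eta_1)=O(r^7st)\le\eps$.

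Step 3. We check joint deviations. Suppose that $(x',y')$ gives both players a gain above $\eps$. Then $U(x',y')\ge(-2s,-2t)$. By Lemma~\ref{lem:top}, some top cell $\omega'$ pays each player at least what $(x',y')$ does, up to $O(st)$. Since $\eps\ge r^8st$, (\ref{eq:loss}) gives
\[
B(\omega')>B(\omega),\qquad A(\omega')\ge A(\omega)-s/r^2 .
\]
Thus $\omega'$ has a smaller $\beta$ than $\omega$, and it has $\alpha\le(1+r^{-2})p$. By the choice of $\omega$, it also has $\alpha>p$. This contradicts (b).\done

\begin{prop}\label{prop:no}
If the perturbed game has an $r\eps$--SNE $(x,y)$, then $G$ is 3--colorable, and $x$ and $y$ each use at least $n$ actions.
\end{prop}

\pf Put $\eps'=r\eps=O(r^9st)$. By~(\ref{eq:par}), $\eps'=o(t)$.

Step 1. We show that the outside options are almost unused. A threat row beats each row of $O_1$ by at least $1/10$ against every column, so $x(O_1)\le10\eps'$. Symmetrically, $y(O_2)\le10\eps'$. Against $y$, a row of $O_2$ then earns at most $-1/2+O(\eps')$, while a threat earns at least $-1/4-w$. Hence $x(O_2)=O(\eps')$, and symmetrically $y(O_1)=O(\eps')$.

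Step 2. We apply Lemma~\ref{lem:top}. By Step~1, both payoffs at $(x,y)$ are at most $2s+O(\eps')<w-\eps'$. By (d), one cell has payoffs at least $(w,-4t)$, and another has payoffs at least $(-4s,w)$. Neither can give both players a gain above $\eps'$, so $U(x,y)\ge(-5s,-5t)$. Thus the lemma applies. Its top cell $(i_0,j_0)$ is also a possible joint deviation, so~(\ref{eq:gain}) is at most $\eps'$. Therefore
\begin{equation}\label{eq:pure}
1-x_{i_0}=O(r^9t),\qquad1-y_{j_0}=O(r^9s),\qquad\chi=O(r^9st).
\end{equation}

Step 3. We show that both players use every vertex $z$. By (c), some threat row $i$ with vertex $z$ has $\alpha_{ij_0}\le p$. Against $y$, its payoff is below the nominal one by at most $s+w(1-y_{j_0})$. This is $s+o(s)$ by~(\ref{eq:pure}) and~(\ref{eq:par}). Its nominal payoff is at least $2s\,y(M)-r^{-5}y(L_z)-y(M^c)/4$. Hence
\[
A(i,y)\ge s-o(s)-r^{-5}y(L_z)-\tfrac14y(M^c).
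\]
On the other hand, by~(\ref{eq:upper}),
\[
A(i,y)\le A(x,y)+\eps'\le-\tfrac13y(M^c)+o(s).
\]
It follows that $y(L_z)\ge r^5s/2$. Similarly, take a threat column $j$ with vertex $z$ and $\beta_{i_0j}\le p^2$. Since $w(1-x_{i_0})=o(t)$,
\[
t-o(t)-r^{-5}x(L_z)-\tfrac14x(M^c)\le B(x,j)\le-\tfrac13x(M^c)+o(t),
\]
and so $x(L_z)\ge r^5t/2$.

Step 4. For each vertex $z$, choose a color $f_1(z)$ whose group in $L_z$ has $x$--probability at least $r^5t/6$, and a color $f_2(z)$ whose group has $y$--probability at least $r^5s/6$. A conflict between $(z,f_1(z))$ and $(z',f_2(z'))$ would give $\chi\ge r^{10}st/36$, contrary to~(\ref{eq:pure}). Hence $f_1=f_2$, and this coloring is proper.\done

\subsection{Proof of Theorem~\ref{thm:hard}}\label{sec:finish}

Suppose first that $b>2a$. Given a graph with $n$ vertices, choose a sufficiently large $m$, polynomial in $n$, such that $r\ge n$. The base game has dyadic payoffs and can be built in polynomial time. The digits of its perturbation can be sampled on demand. By Lemma~\ref{lem:typical} and Propositions~\ref{prop:yes} and~\ref{prop:no}, the following holds with probability $1-o(1)$: the perturbed game has an $\eps$--SNE if the graph is 3--colorable, and has no $m^\gamma\eps$--SNE otherwise. An algorithm as in the theorem would therefore decide 3--colorability with success probability at least $2/3-o(1)$, and so $\mathcal{NP}\subseteq\mathcal{BPP}$.

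Now let $b\le2a$. Choose a rational $a'\in(0,a)$ with $2a'<b<2a'+3/2$, and let $\sigma'$ be the corresponding noise size. It is an integer multiple of $\sigma$. Split $[-\sigma',\sigma']$ into intervals of length $2\sigma$. A uniformly chosen midpoint of one of these intervals, plus an independent uniform variable on $[-\sigma,\sigma]$, is uniform on $[-\sigma',\sigma']$. We build the game for $(a',b)$ and add an independent random midpoint to each payoff. The result is a base game with payoffs in $[-1,1]$, and its $\sigma$--perturbation has exactly the distribution analyzed above.

Finally, by Markov's inequality, an algorithm that runs in smoothed polynomial time stops within a fixed polynomial number of steps with probability at least $2/3$. This gives the last assertion.\done

The construction also shows, without any complexity assumption, that the generic purity of strong equilibria does not extend to this range of tolerances.

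\begin{cor}
Let $a>0$ and $0<b<2a+3/2$. There are $\gamma>0$ and base games for which, with probability $1-o(1)$, the perturbed game has an $\eps$--SNE and each player uses at least $m^\gamma$ actions in every $\eps$--SNE.
\end{cor}

\pf Apply Propositions~\ref{prop:yes} and~\ref{prop:no} to the graph with $r$ vertices and no edges. When $b\le2a$, fix the random midpoints by averaging.\done

\section{Concluding remarks}

The geometric and the algorithmic results of~\cite{BGLS} for two players respond differently to approximation. The collinearity theorem holds for every tolerance, with an expected error linear in $\eps$ and an absolute constant. Smoothed tractability, for inverse--polynomial uniform noise and tolerance, extends up to $\eps\approx\sigma^2/m^{3/2}$ and no further, unless $\mathcal{NP}\subseteq\mathcal{BPP}$.

We have not settled the boundary case $b=2a+3/2$, and our lower bound does not cover noise of constant size. We also do not know whether the moment bound in Theorem~\ref{thm:easy} can be replaced by polynomial expected time in the whole range $b>2a+3/2$. With three or more players, each having $m$ actions, the location of the threshold is open. The three--player example of~\cite{BGLS} shows that Theorem~\ref{thm:line} has no direct analogue there.

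\end{document}
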